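# Zero Error Can Cost Rate in Two-Sender Unicast Index Coding, and an Unbounded Factor with Many Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-sender index coding, tolerating a vanishing probability of error does not lower the optimal broadcast rate. Whether this remains true with several senders has been an open question. We show that it fails with two. We give a unicast problem with 849 independent, uniformly distributed messages whose vanishing-error rate is $422$ and whose zero-error rate is at least $422+\frac17$. Exactly 21 of the 64 interaction digraphs of the two-sender problem admit a gap between the two rates. For the other 43, both rates equal a sum of single-sender rates, whether or not the interactions are fully-participated. With two senders the ratio of the rates is at most $3/2$. With $s$ senders it can be as large as $(\log s)^{c}$, for a small absolute constant $c>0$. The lower bounds cover nonlinear codes of every length, even if the senders overhear each other.

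## I. Introduction

In the index coding problem (ICP) of Birk and Kol [1], one sender serves receivers that already hold some of the messages. When the messages are stored at several places, each sender can encode only what it stores. Ong et al. [2] began the study of this multi-sender problem, and Sadeghi et al. [3] formulated a version with fixed link capacities.

Work on two senders has aimed at a reduction to the single-sender problem. Thapa et al. [4] divided the messages into two private sets and a common set. They recorded the side-information between these sets in an *interaction digraph* on three vertices. Arunachala et al. treated all 64 interaction digraphs under *fully-participated* interactions, for linear codes in [5] and for general codes in [6]. In each case the optimal rate is a function of three single-sender rates. Most cases with partially-participated interactions, and the general problem with more senders, were left open in [5].

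These reductions require decoding without error, whereas the capacity bounds in [3], [7], [8] allow a vanishing error probability. With one sender the choice does not matter, as shown by Langberg and Effros [9]. Chan and Grant [10] proved the same for networks with co-located sources, and [9] raised the question for general networks. Liu et al. [7], [8] recorded it as open for distributed index coding. If the two criteria agreed, every random-coding bound would also hold for the zero-error problem.

This paper shows that they do not agree. The key results are as follows.

- There is an explicit two-sender unicast problem whose zero-error rate exceeds its vanishing-error rate (Theorem 1). This answers the question of [7], [8].
- We determine exactly which interaction digraphs admit such a problem, and we solve all the others in terms of single-sender rates (Theorem 2).
- The largest possible ratio of the two rates tends to infinity with the number of senders (Theorem 3).

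The closest earlier result is an inequality of Kaced and Romashchenko [11], in the form given with Vereshchagin [12]: if $I(X;Y|A)=H(A|X,Y)=0$, then $H(A|B,X)+H(A|B,Y)\le H(A|B)$ for every $B$. Its proof resamples $X$ and $Y$ independently given $(A,B)$, and we use that step. The inequality is useful when $B$ ties $X$ to $Y$. In our setting $X$ and $Y$ are private to different senders, and no encoder sees both. We therefore tie each of them to a common variable $Z$ and join them through it. A copy of $Z$, in the sense of Zhang and Yeung [13], then shows that the resulting pair really occurs in the code.

We also use the representation of a computation by message offsets from [14], and the splitting of a message among its receivers as in [15]. Our amplification is modelled on lexicographic products [16], [17]. It needs an additional tree of copies, because messages unknown to a receiver can hide the constraints imposed by separate senders.

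Section II gives the definitions. Section III treats two senders, Section IV treats many senders, and Section V concludes the paper.

## II. Problem Formulation and Definitions

Write $[n]=\{1,\dots,n\}$. Logarithms have base 2. An $s$-sender unicast ICP $\mathcal I$ has messages $x_1,\dots,x_m\in\mathbb F_2^t$. Receiver $i$ demands $x_i$ and knows a set $\mathcal K_i$ of other messages. The side-information digraph $\mathcal D$ has an edge $(i,i')$ when $x_{i'}\in\mathcal K_i$. Sender $j$ holds a set $\mathcal M_j$ of messages, and every message is held by some sender.

In a code, sender $j$ broadcasts $p_j$ bits that depend only on $\mathcal M_j$. Each receiver decodes from all the broadcast bits and its side-information. The rate is $\sum_jp_j/t$. The error probability is the probability that some receiver fails when the messages are independent and uniform.

**Definition 1 (Optimal rates).** The zero-error rate $\beta(\mathcal I)$ is the infimum of the rates of codes that never fail, over all $t$. The vanishing-error rate $\beta^\epsilon(\mathcal I)$ is the infimum of the limiting rates of sequences of codes in which $t\to\infty$ and the error probability tends to 0.

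Clearly $\beta^\epsilon\le\beta$. We write $\beta(\mathcal D)$ for the zero-error rate when one sender holds all the messages of $\mathcal D$. The sub-digraph induced by a set $\mathcal S$ of messages is $\mathcal D[\mathcal S]$.

For two senders, let
$$\mathcal P_1=\mathcal M_1\setminus\mathcal M_2,\qquad \mathcal P_2=\mathcal M_2\setminus\mathcal M_1,\qquad \mathcal P_0=\mathcal M_1\cap\mathcal M_2,$$
and let $\mathcal D_a=\mathcal D[\mathcal P_a]$. Our index $0$ is written $\{1,2\}$ in [5]. The interaction digraph $\mathcal H$ has vertices $0,1,2$. For $a\ne b$, it has the edge $a\to b$ when some receiver of $\mathcal D_a$ knows some message of $\mathcal P_b$. This interaction is fully-participated when every receiver of $\mathcal D_a$ knows all of $\mathcal P_b$.

**Definition 2 (Valid cells).** A set $R$ of message tuples is *valid* if, on $R$, each $x_i$ is a function of the messages in $\mathcal K_i$. A nonempty set is a *cell* if it has the form
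$$R=\{x:\ x_{\mathcal M_j}\in R_j\text{ for all }j\in[s]\}$$
for some sets $R_j$. Let $\beta^*(\mathcal I)$ be the infimum of $m-\frac1t\log|R|$ over all $t$ and all valid cells $R$.

In a zero-error code, the tuples that produce a given codeword form a valid cell. Taking the largest such cell gives
$$\beta(\mathcal I)\ge\beta^*(\mathcal I).$$
The transcripts of a deterministic interactive protocol among the senders also define cells. Hence $\beta^*$ bounds the worst-case rate of such zero-error protocols as well.

With two senders, a nonempty set is a cell exactly when, for each value of $\mathcal P_0$, the compatible values of $(\mathcal P_1,\mathcal P_2)$ form a product set.

**Definition 3 (Deficiency).** For a random variable $S$ with a specified finite alphabet $\mathcal A_S$, let
$$d(S|K)=\log|\mathcal A_S|-H(S|K).$$
A tuple of variables has the product alphabet.

Deficiency is nonnegative and satisfies
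$$d(S,S'|K)=d(S|K)+d(S'|S,K),\qquad d(S|K,K')=d(S|K)+I(S;K'|K).$$
In particular, further conditioning can only increase it. We use these facts without comment.

The next lemma is the standard single-sender argument; compare [9], [18].

**Lemma 1.** Let $x$ be the uniform message tuple of a fixed digraph $\mathcal D$. Suppose that a random variable $Y$, together with the side-information, lets all receivers decode with probability at least $1-\epsilon$. Then $I(x;Y)\ge t\beta(\mathcal D)-o(t)$ as $t\to\infty$ and $\epsilon\to0$.

*Proof.* Let $\alpha 2^{mt}$ be the size of a largest valid set. Its translates are valid, and $\lceil mt/\alpha\rceil$ random translates cover all tuples with positive probability. Naming a translate that contains $x$ is a zero-error code. Hence $t\beta(\mathcal D)\le\log(mt/\alpha)+1$.

For each value of $Y$, the tuples on which all decoders succeed form a valid set. So $H(x|Y)\le1+mt-(1-\epsilon)\log(1/\alpha)$. The two bounds give the claim. ∎

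Taking $Y$ to be the codeword shows that $\beta(\mathcal D)\le\beta^\epsilon(\mathcal I)$.

## III. Main Results

Table I summarizes the two-sender results, using the case names of [5]. The interactions need not be fully-participated.

| Interaction digraph | Number | Result |
|---|---|---|
| Cases I and II-A | 29 | $\beta=\beta^\epsilon=\beta(\mathcal D_0)+\beta(\mathcal D_1)+\beta(\mathcal D_2)$ |
| Case II-C, with $0\leftrightarrow1$ the only cycle | 7 | $\beta=\beta^\epsilon=\beta(\mathcal D[\mathcal M_1])+\beta(\mathcal D_2)$ |
| Case II-D, with $0\leftrightarrow2$ the only cycle | 7 | $\beta=\beta^\epsilon=\beta(\mathcal D[\mathcal M_2])+\beta(\mathcal D_1)$ |
| Cases II-B and II-E, and the rest of II-C and II-D | 21 | $\beta>\beta^\epsilon$ for some problem |

*Table I. Comparison of the two error criteria for two senders.*

### A. A system of decoding rules

Our constructions use fifteen *labels*. The common labels form the tuple $C=(L,Z,V)$. The private labels of side $j\in\{1,2\}$ form the tuple $\Pi_j=(U_j,\tau_j,X_j,B_j,\sigma_j,\xi_j)$. Each label $v$ has a weight $w_v$.

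| $v$ | $L$ | $Z$ | $V$ | $U_j$ | $\tau_j$ | $X_j$ | $B_j$ | $\sigma_j$ | $\xi_j$ |
|---|---|---|---|---|---|---|---|---|---|
| $w_v$ | 3 | 64 | 4 | 64 | 16 | 64 | 128 | 16 | 1 |

A *rule* $(v|K)$ asks for $v$ to be recovered from the labels in $K$. We call $v$ the label of the rule. With $j$ ranging over $\{1,2\}$, there are twenty rules.

- Nine *generating* rules: $(V|L,Z)$, $(X_j|L,V,U_j)$, $(B_j|Z,U_j,\tau_j)$, $(\sigma_j|L,\tau_j)$, $(\xi_j|L,\tau_j)$.
- Ten *checking* rules: $(\tau_j|L,\sigma_j)$, $(Z|B_j,\tau_j)$, $(U_j|B_j,\tau_j)$, $(X_j|B_j,\sigma_j)$, $(V|L,B_j,\xi_j)$.
- One *locating* rule: $e^*=(L|X_1,X_2)$.

**Lemma 2.** Let $m_v\in\mathbb F_2^{w_vt}$ be independent uniform words, one for each label. Let encoder $j$ see the words with labels in $C$ and $\Pi_j$. There is a code in which each encoder sends $211t$ bits and, for every rule $(v|K)$, the word $m_v$ is recovered from the transmissions and $(m_{v'})_{v'\in K}$. The probability that any recovery fails is at most $(31/32)^t$.

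*Proof.* We give each label a sequence of $t$ letters. A codebook maps $m_L$ to $t$ positions in $[16]$. Read $m_Z$ and $m_{U_j}$ as sequences of tables $[16]\to\mathbb F_2^4$, and read $m_{\tau_j}$ as a sequence of tables $[16]\to\mathbb F_2$.

The remaining sequences are defined letter by letter. Omitting $j$, set
$$V=Z[L],\qquad \xi=\tau[L],\qquad B[i,\tau[i]]=Z[i],\qquad B[i,1+\tau[i]]=U[i]\quad(i\in[16]),$$
$$(X[i],\sigma[i])=\begin{cases}(V,\ \tau[i])&\text{if }i=L,\\ (U[i],\ 1+\tau[i])&\text{if }i\ne L.\end{cases}$$
Thus $B$ shuffles $Z$ with $U$, and $X$ is $U$ with one entry overwritten. We have $X[i]=B[i,\sigma[i]]$ and $V=B[L,\xi]$. Hence, in every generating or checking rule $(v|K)$, the sequence of $v$ is a function of the sequences of $K$.

For $v\in\{V,X_j,B_j,\sigma_j,\xi_j\}$, broadcast the sum of $m_v$ and the sequence of $v$. The private labels cost each encoder $209t$ bits, and the encoders share the $4t$ bits for $V$ equally. Given these sums, each word determines its sequence. For $v\ne L$, the sequence also determines the word. So the first nineteen rules never fail.

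The decoder for $e^*$ looks for the unique message whose codeword, at every letter, is a position where $X_1$ and $X_2$ agree. The true message has this property. If the codebook has independent uniform entries, any other message has it with probability $(\frac1{16}+\frac{15}{16}\cdot\frac1{16})^t=(31/256)^t$. A union bound over $2^{3t}$ messages shows that some codebook achieves the stated error. ∎

### B. Separation of the two rates

The last decoder above fails when $X_1$ and $X_2$ agree in many positions. The next lemma shows that the other nineteen rules force a similar weakness on every code of nearly the same rate. Put $\Gamma=422+\frac17$.

**Lemma 3.** Let the fifteen labels now denote random variables on arbitrary finite alphabets. Let $\Theta$ be another finite random variable, and let $\varphi\ge0$. Suppose that:

(a) $\Pi_1$ and $\Pi_2$ are independent given $(C,\Theta)$;

(b) $d(v|K,\Theta)\ge w_v\varphi$ for every generating or checking rule $(v|K)$;

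(c) given any value of $(X_1,X_2,\Theta)$, at most a fraction $2^{-3\varphi}$ of the alphabet of $L$ has positive probability.

Then $d(C,\Pi_1,\Pi_2|\Theta)\ge\Gamma\varphi$.

*Proof.* Everything below is conditioned on $\Theta$, which we omit. Put $A=(L,V)$, and define $\eta_0,\eta_1,\eta_2$ by
$$d(C)=4\varphi+\eta_0,\qquad d(\Pi_j|C)=209\varphi+\eta_j.$$
By (a), the total deficiency is $422\varphi+\eta_0+\eta_1+\eta_2$. We must show that $\eta_0+\eta_1+\eta_2\ge\varphi/7$.

*Step 1: Estimates on each side.* The rule $(V|L,Z)$ gives $\eta_0\ge0$ and
$$d(A|Z)\ge4\varphi.\tag{1}$$

Fix $j$ and omit it from the labels. Expand $d(\Pi|C)$ by the chain rule in the order $U,\tau,X,B,\sigma,\xi$. By the generating rules, the terms are at least $0,0,64\varphi,128\varphi,16\varphi,\varphi$. They exceed these bounds by $\eta_j$ in total. Therefore $\eta_j\ge0$, and
$$d(\xi|A,B)\le\varphi+\eta_j,\qquad d(U,X|C)\le d(U,\tau,X|C)\le64\varphi+\eta_j.$$
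The rules $(V|L,B,\xi)$ and $(X|L,V,U)$ now give, respectively,
$$d(A|B)\ge d(V|L,B)=d(V,\xi|L,B)-d(\xi|A,B)\ge3\varphi-\eta_j,\tag{2}$$
$$I(X;Z|A)\le I(U,X;Z|A)=d(U,X|C)-d(U,X|A)\le\eta_j.\tag{3}$$

Next expand $d(C,\Pi)=213\varphi+\eta_0+\eta_j$ in the two orders
$$B,\sigma,X,A,\tau,Z,U,\xi\qquad\text{and}\qquad B,\tau,Z,A,\sigma,X,U,\xi.$$
In each order, (b) bounds the third term from below by $64\varphi$, and the last four terms by $16\varphi,64\varphi,64\varphi,\varphi$. These bounds sum to $209\varphi$, so the term of $A$ is at most $4\varphi+\eta_0+\eta_j$. Hence
$$\max\{d(A|B,X),\ d(A|B,Z)\}\le4\varphi+\eta_0+\eta_j.\tag{4}$$

*Step 2: A new joint law.* Let $\gamma=I(X_1,X_2;Z|A)$. By (a) and (3),
$$\gamma=H(X_1,X_2|A)-H(X_1|A,Z)-H(X_2|A,Z)\le\eta_1+\eta_2.\tag{5}$$
Draw $Z'$ from the conditional law of $Z$ given $(A,X_1,X_2)$, conditionally independently of all other variables. Call the extended law $p$, and write
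$$W=(W_1,\dots,W_5)=(X_1,B_1,Z,B_2,X_2).$$
Then $(A,Z',X_1,X_2)$ has the same law as $(A,Z,X_1,X_2)$, and $I(Z';W|A)=\gamma$. Define
$$q(a,z',w)=p(a,z',w_1)\prod_{i=1}^4p(w_{i+1}|w_i,a,z').$$
By induction on $i$, each tuple $(A,Z',W_i,W_{i+1})$ has the same law under $q$ as under $p$. Quantities without the subscript $q$ refer to $p$.

Suppose that $(a,z',x_1,x_2)$ has positive probability under $q$. Then $p(A=a,Z=z',X_j=x_j)>0$ for both $j$. By (a), it follows that $p(A=a,Z=z',X_1=x_1,X_2=x_2)>0$. So every value of $(L,X_1,X_2)$ that is possible under $q$ is possible under $p$. By (c), $d_q(L|X_1,X_2)\ge3\varphi$. Consequently
$$d_q(A|W)\ge d_q(L|X_1,X_2)+d(V|L,Z)\ge7\varphi.\tag{6}$$

*Step 3: The opposite bound.* Under $q$, the sequence $W$ is a Markov chain given $(A,Z')$. Therefore
$$\begin{aligned}H_q(W|A)\ge H_q(W|A,Z')&=H(W_1,W_2|A,Z')+\sum_{i=2}^4H(W_{i+1}|W_i,A,Z')\\&\ge H(W_1,W_2|A)+\sum_{i=2}^4H(W_{i+1}|W_i,A)-4\gamma.\end{aligned}$$
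The last step holds because removing $Z'$ raises each of the four terms by at most $I(Z';W|A)$. We also have
$$H_q(W)\le H(W_1,W_2)+\sum_{i=2}^4H(W_{i+1}|W_i).$$
Subtracting gives an upper bound on $I_q(A;W)$. Adding $d(A)$ to it yields
$$d_q(A|W)\le\sum_{i=1}^4d(A|W_i,W_{i+1})-\sum_{i=2}^4d(A|W_i)+4\gamma.$$
By (4), the first sum is at most $16\varphi+4\eta_0+2\eta_1+2\eta_2$. By (1) and (2), the second sum is at least $10\varphi-\eta_1-\eta_2$. With (5) and (6), we obtain
$$7\varphi\le6\varphi+4\eta_0+7\eta_1+7\eta_2.$$
Since $\eta_0\ge0$, the claim follows. ∎

We now turn the rules into a unicast problem $\mathcal I_0$. For each rule $(v|K)$, create a block of $w_v$ messages with label $v$. Sender $j$ holds the blocks whose labels lie in $C$ or $\Pi_j$. Each message has its own receiver. A receiver in the block of $(v|K)$ knows exactly the *other* blocks whose labels lie in $K\cup\{v\}$.

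The generating, checking and locating rules contribute $422$, $424$ and $3$ messages, respectively. The interaction digraph is $1\leftrightarrow0\leftrightarrow2$, which belongs to Case II-B.

**Theorem 1.** The two-sender unicast problem $\mathcal I_0$, with 849 messages and side-information digraph $\mathcal D$, satisfies
$$\beta^\epsilon(\mathcal I_0)=\beta(\mathcal D)=422,\qquad \beta(\mathcal I_0)\ge\beta^*(\mathcal I_0)\ge422+\tfrac17.$$

*Proof.* Let $m_v$ be the bitwise sum of the blocks with label $v$, and apply Lemma 2. A receiver in the block of $(v|K)$ knows $m_{v'}$ for all $v'\in K$. It recovers $m_v$ and subtracts the other blocks with label $v$. Thus $\beta^\epsilon(\mathcal I_0)\le422$.

Among the blocks of the generating rules, the only edges go from the blocks of $X_1$ and $X_2$ to the block of $V$. These 422 messages induce an acyclic sub-digraph, whose size is a lower bound on $\beta(\mathcal D)$ [19]. With Lemma 1, this proves both equalities.

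Now let the messages be uniform on a valid cell. Take as the variable $v$ the tuple of all messages with label $v$, and take $\Theta$ constant and $\varphi=t$. Condition (a) of Lemma 3 holds because the set is a cell. By validity, the block of $(v|K)$ is determined by $K$ and the other blocks with label $v$. This gives $d(v|K)\ge w_vt$, which is (b). For the rule $e^*$, validity gives (c). Hence the deficiency of the whole message tuple is at least $\Gamma t$. ∎

**Corollary 1.** In the distributed index coding model of [7], [8], the capacity region can strictly contain the closure of the zero-error region, even when only two servers have positive capacity.

*Proof.* Give each sender of $\mathcal I_0$ capacity 211. By the code in Theorem 1, the all-ones rate vector is achievable with vanishing error. A zero-error code with all message rates at least $1-\delta$ can be restricted to messages of equal length, and it then gives $\beta(\mathcal I_0)\le422/(1-\delta)$. For small $\delta$ this contradicts Theorem 1. ∎

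### C. Classification of the interaction digraphs

**Theorem 2.** Let $\mathcal H$ be one of the 64 interaction digraphs. Some two-sender unicast problem with interaction digraph $\mathcal H$ has $\beta>\beta^\epsilon$ if and only if

$(\star)$ each of the vertices 1 and 2 lies on a directed cycle, and vertex 0 has an outgoing edge.

When $(\star)$ fails, both rates are given by Table I.

*Proof.* *Suppose that $(\star)$ fails.* Then vertex 0 has no outgoing edge, or $\mathcal H$ is acyclic, or its only cycle is $0\leftrightarrow j$ for some $j$. Separate single-sender codes achieve the sums in Table I. It remains to prove the matching lower bounds on $\beta^\epsilon$.

Let $Y$ be the codeword, and let $x^a$ be the tuple of messages in $\mathcal P_a$. The two transmissions are independent given $x^0$, so
$$H(Y)=I(x^0;Y)+I(x^1;Y,x^0,x^2)+I(x^2;Y,x^0,x^1).\tag{7}$$
Lemma 1 always applies to the last two terms, with the digraphs $\mathcal D_1$ and $\mathcal D_2$. If vertex 0 has no outgoing edge, it also applies to the first term, with $\mathcal D_0$. This settles the first case.

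If $\mathcal H$ is acyclic, use the three groups $\mathcal P_0,\mathcal P_1,\mathcal P_2$. If its only cycle is $0\leftrightarrow j$, use the two groups $\mathcal M_j$ and $\mathcal P_{3-j}$; here vertex $3-j$ has no incoming edge or no outgoing edge. In both cases the groups can be ordered so that no receiver knows a message of a later group. Let $g_1,g_2,\dots$ be their message tuples in this order. Then
$$H(Y)=\sum_iI(g_i;Y,g_1,\dots,g_{i-1}),$$
and Lemma 1 applies to every term.

*Suppose that $(\star)$ holds.* Up to exchanging the senders, $\mathcal H$ contains one of
$$\text{(i) }1\leftrightarrow0\leftrightarrow2,\qquad\text{(ii) }1\to0\to2\to1,\qquad\text{(iii) }0\to1\leftrightarrow2.$$
Indeed, if $\mathcal H$ contains neither a 3-cycle nor $1\leftrightarrow2$, it contains (i). Theorem 1 gives a problem with $\beta^*>\beta^\epsilon$ for (i).

For (ii) and (iii) we modify $\mathcal I_0$. Replace each of its $m_0$ common messages $y$ by three messages $y^0\in\mathcal P_0$, $y^1\in\mathcal P_1$ and $y^2\in\mathcal P_2$. In every side-information set, replace each such $y$ by $y^1$. The old receiver of $y$ now demands $y^2$. The two new receivers are as follows.

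- In (ii), the receiver of $y^0$ knows only $y^2$, and the receiver of $y^1$ knows only $y^0$. Put $a=0$.
- In (iii), the receiver of $y^1$ knows only $y^2$, and the receiver of $y^0$ knows only $y^1$. Put $a=1$.

The resulting interaction digraphs are exactly (ii) and (iii). Sender $j$ can broadcast all the sums $y^0+y^j$ and run the old code with $y^0$ in place of $y$. Hence $\beta^\epsilon\le422+2m_0$.

Let $R$ be a valid cell of the new problem. Project it onto the old private messages and the messages $y^a$. On $R$, the value $y^2$ determines $y^a$, and $y^a$ determines both $y^0$ and $y^1$. So the image is valid for $\mathcal I_0$. The projection is injective, because it determines all the $y^0$ and $y^1$, and hence also the side-information that determines each $y^2$.

Two tuples of $R$ that agree on all the $y^a$ agree on $\mathcal P_0$. Their $\mathcal P_2$-parts can therefore be exchanged within $R$, so the image is a cell. Theorem 1 now gives $\beta^*\ge\Gamma+2m_0$.

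Finally, to add an edge $b\to b'$ to the interaction digraph, add one message to $\mathcal P_{b'}$ whose receiver knows nothing. Add another to $\mathcal P_b$ whose receiver knows only the first. Both messages are constant on any valid set. Thus $\beta^*$ rises by at least 2, while $\beta^\epsilon$ rises by at most 2, and the gap persists. ∎

For the counts in Table I, there are 25 acyclic digraphs, and 4 cyclic ones in which vertex 0 has no outgoing edge. If $0\leftrightarrow j$ is the only cycle, the remaining vertex can be attached in $4+4-1=7$ ways. This leaves 21 digraphs that satisfy $(\star)$.

**Remark 1.** A gap between the two-sender rates requires a partially-participated interaction. Under $(\star)$, the formulas of [4], [6] for fully-participated interactions are maxima of terms of three kinds: $\beta(\mathcal D_0)$; $\beta(\mathcal D_1)+\beta(\mathcal D_2)$; and $\beta(\mathcal D_0)+\beta(\mathcal D_j)$ where $0\leftrightarrow j$ is not a cycle of $\mathcal H$. Each is a lower bound on $\beta^\epsilon$. This follows, respectively, from Lemma 1, from (7), and from the ordering argument above conditioned on $x^{3-j}$.

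**Proposition 1.** Every $s$-sender unicast problem has $\beta\le s\beta^\epsilon$. For $s=2$, we have $\beta\le\frac32\beta^\epsilon$.

*Proof.* Assign each message to one sender that holds it. Each sender can serve its part at rate at most $\beta(\mathcal D)\le\beta^\epsilon$. For $s=2$, (7) gives $\beta(\mathcal D_j)\le\beta^\epsilon/2$ for some $j$. Assign only $\mathcal P_j$ to that sender. ∎

## IV. Extension to the Multi-Sender Unicast ICP

We now show that no constant can replace $s$ in Proposition 1. The method is to use the transmissions of smaller problems as the words $m_v$ of Lemma 2.

### A. A composition of problems

Say that a problem has an *$r$-code* if, for every $t$, it has a code in which each sender sends $rt$ bits, and the error probabilities tend to 0. The problem $\mathcal I_0$ has a 211-code.

Let $\mathcal T$ be an $s$-sender unicast problem. For a positive integer $k$, form $k\mathcal T$ by replacing each message with $k$ messages, in the senders' sets and in all side-information sets. Each new message has its own receiver, which inherits the side-information of the original one. Codes and valid cells of $k\mathcal T$ with $t$-bit messages correspond to those of $\mathcal T$ with $kt$-bit messages.

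Fix an integer $h\ge1$, and define a unicast problem $\mathcal T'$ as follows.

- *Messages.* For each rule $e=(v|K)$ and each string $u\in[s]^n$ with $0\le n<h$, take a copy $\mathcal T(e,u)$ of $(w_vs^{h-1-n})\mathcal T$. This copy has label $v$ and depth $n$.
- *Senders.* The senders are the pairs $(j,\omega)\in\{1,2\}\times[s]^h$. Sender $(j,\omega)$ holds the messages of sender $i$ of $\mathcal T(e,u)$ whenever the label of $e$ lies in $C$ or $\Pi_j$ and the string $ui$ is a prefix of $\omega$.
- *Receivers.* For $e=(v|K)$, a receiver of $\mathcal T(e,u)$ keeps its side-information within that copy. It also knows all other copies whose labels lie in $K\cup\{v\}$.

Thus all interactions between different copies are fully-participated.

**Lemma 4.** If $\mathcal T$ has an $r$-code, then $\mathcal T'$ has a $211r$-code.

*Proof.* Encode every copy with the $r$-code. In a copy $\mathcal T(e,u)$ of label $v$ and depth $n$, the transmission of sender $i$ has $rw_vs^{h-1-n}t$ bits. Cut it into pieces of $w_vrt$ bits, one for each $\omega$ with prefix $ui$. Let $m_v^\omega$ be the sum of all pieces with label $v$ assigned to $\omega$, plus an offset known to everyone.

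For each $\omega$, senders $(1,\omega)$ and $(2,\omega)$ encode the words $m_v^\omega$ by Lemma 2, with $rt$ in place of $t$. A receiver of a copy for the rule $(v|K)$ knows $m_{v'}^\omega$ for all $v'\in K$ and all $\omega$. It recovers every $m_v^\omega$ and removes the offset and the pieces of the other copies. It then has the whole codeword of its own copy.

Choose the offsets independently and uniformly, so that Lemma 2 applies. The average error probability is at most $s^h(31/32)^{rt}$ plus the error probabilities of the finitely many copies. Some fixed choice of offsets does at least as well. ∎

### B. Amplification of the gap

From the viewpoint of a receiver, the possible values of its own copy need not form a cell, because unknown messages of other copies may link the senders. The tree resolves this. A copy of depth greater than $n$ cannot link different senders of a copy of depth $n$. We show that, for some $n$, the deeper copies carry almost all of the relevant deficiency.

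**Lemma 5.** For every $s$-sender unicast problem $\mathcal T$,
$$\beta^*(\mathcal T')\ge\frac{\Gamma}{1+20\Gamma/h}\,s^{h-1}\beta^*(\mathcal T).$$

*Proof.* Let the messages be uniform on a valid cell $R$ of $\mathcal T'$. Let $\Delta$ be the deficiency of the whole message tuple, and put $\varphi_0=s^{h-1}t\beta^*(\mathcal T)$. We identify a set of messages with its tuple of values.

*Step 1: Choice of a depth.* Let $\delta(e,n)$ be the deficiency of the copies $\mathcal T(e,\cdot)$ of depth $n$, given all messages outside the copies $\mathcal T(e,\cdot)$ of depth at least $n$. By the chain rule, $\sum_n\delta(e,n)\le\Delta$ for each of the twenty rules. We can therefore fix $n$ with
$$\delta:=\sum_e\delta(e,n)\le20\Delta/h.$$
Let $T_e$ consist of the messages in the copies $\mathcal T(e,\cdot)$ of depth $n$, and let $J_e$ consist of those of greater depth. Then
$$d(T_e|O)\le\delta(e,n)\quad\text{for every message set }O\text{ disjoint from }T_e\cup J_e.\tag{8}$$

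*Step 2: The possible values of $T_e$.* For $e=(v|K)$, let $O_e$ consist of all messages except $T_e$ and the sets $J_{e'}$ for which the label of $e'$ lies outside $K\cup\{v\}$. We claim that
$$\text{given any value of }O_e,\text{ at most a fraction }2^{-w_v\varphi_0}\text{ of the values of }T_e\text{ occur in }R.\tag{9}$$

Fix a value of $O_e$ that occurs in $R$. Group the senders $(j,\omega)$ by the prefix $ui$ of $\omega$ of length $n+1$. An unfixed message outside $T_e$ has depth greater than $n$, so it is held within a single group. Within $T_e$, group $ui$ holds only the messages of sender $i$ of $\mathcal T(e,u)$.

We can therefore eliminate the unfixed messages outside $T_e$ from the constraints defining $R$, separately for each group. What remains is one constraint on each sender's messages in each copy $\mathcal T(e,u)$ of depth $n$. Hence the possible values of $T_e$ form a product, over $u\in[s]^n$, of cells of these copies.

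Each factor is valid. Indeed, we may fix the other factors, and this fixes all the side-information that the receivers of $\mathcal T(e,u)$ have outside their own copy. By the definition of $\beta^*$, each of the $s^n$ factors has density at most $2^{-w_vs^{h-1-n}t\beta^*(\mathcal T)}$. This proves (9).

*Step 3: Application of Lemma 3.* Assign to each label a set of messages:
$$F_L=T_{e^*}\cup J_{e^*},\qquad F_v=\bigcup_{e\text{ with label }v}J_e\quad(v\ne L).$$
Let $\Theta$ consist of all other messages, and write $F_K=\bigcup_{v\in K}F_v$. Put $\varphi=\varphi_0-\delta$. We show that $\Delta\ge\Gamma\varphi$. This is trivial if $\varphi<0$, so assume $\varphi\ge0$ and check the hypotheses of Lemma 3 for the variables $F_v$.

Fixing $F_C$ and $\Theta$ fixes every message with a common label. The senders $(1,\omega)$ and the senders $(2,\omega)$ then constrain disjoint sets of free messages. This gives (a).

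We have $O_{e^*}=\Theta\cup F_{X_1}\cup F_{X_2}\cup J_{e^*}$. Applying (9) for each value of $J_{e^*}$ gives (c).

For (b), let $e=(v|K)\ne e^*$, and put $O=(\Theta\cup F_K\cup F_v)\setminus(T_e\cup J_e)$. Since $T_e\subseteq\Theta$ and $J_e\subseteq F_v$, (8) gives
$$\begin{aligned}d(F_v|F_K,\Theta)&\ge d(J_e|O,T_e)\\&=d(T_e,J_e|O)-d(T_e|O)\\&\ge d(T_e|O,J_e)-\delta(e,n).\end{aligned}$$
Now $O_e=O\cup J_e\cup T_{e^*}$. If $L\in K$, then $T_{e^*}$ is already part of $O$. Otherwise, conditioning on it raises $d(T_e|O,J_e)$ by
$$I(T_e;T_{e^*}|O,J_e)\le d(T_{e^*}|O,J_e,T_e)\le\delta(e^*,n),$$
again by (8). In both cases, (9) yields
$$d(F_v|F_K,\Theta)\ge d(T_e|O_e)-\delta\ge w_v\varphi_0-\delta\ge w_v\varphi.$$

Lemma 3 now gives $\Delta\ge\Gamma\varphi\ge\Gamma(\varphi_0-20\Delta/h)$. Rearranging and dividing by $t$ proves the lemma. ∎

**Theorem 3.** Let $c=10^{-5}$. For every $s\ge2$ there is an $s$-sender unicast problem $\mathcal I$ with
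$$\beta(\mathcal I)\ge\beta^*(\mathcal I)\ge(\log s)^c\,\beta^\epsilon(\mathcal I).$$

*Proof.* Take $h=10^8$, $\mathcal T_1=\mathcal I_0$ and $\mathcal T_{k+1}=\mathcal T_k'$. The numbers of senders satisfy $s_1=2$ and $s_{k+1}=2s_k^h$, so $\log s_{k+1}\le(h+1)^k$. By Lemma 4, $\mathcal T_k$ has a $211^k$-code. Hence
$$\frac{\beta^*(\mathcal T_k)}{\beta^\epsilon(\mathcal T_k)}\ge\rho_k:=\frac{\beta^*(\mathcal T_k)}{211^ks_k}.$$
Theorem 1 gives $\rho_1\ge\Gamma/422>1.0002$, and Lemma 5 gives
$$\frac{\rho_{k+1}}{\rho_k}\ge\frac{\Gamma}{422\,(1+20\Gamma/h)}>1.0002.$$
Since $(h+1)^c<1.0002$, we obtain $\rho_k\ge(h+1)^{ck}\ge(\log s_{k+1})^c$.

Given $s$, choose $k$ with $s_k\le s<s_{k+1}$. Add $s-s_k$ senders to $\mathcal T_k$, each holding the same messages as an existing sender. This leaves the cells unchanged and cannot increase $\beta^\epsilon$. ∎

## V. Conclusion and Future Work

Zero-error and vanishing-error rates can differ as soon as there are two senders. For two senders, the interaction digraph decides whether a gap is possible. In the 21 cases where it is, no characterization of the optimal rate can hold under both error criteria. With many senders, the vanishing-error rate does not approximate the zero-error rate within any constant factor.

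Our constants are small and have not been optimized. For two senders, the supremum of $\beta/\beta^\epsilon$ lies between $1+1/2954$ and $3/2$. For $s$ senders, it lies between $(\log s)^c$ and $s$. Narrowing these ranges is open, as is finding the least number of messages that allows a gap.
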